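# A sharp regularity threshold for weakening almost convexity in nonconvex integrals

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We construct a potential $W$, of class $C^{1,\alpha}$ for every $\alpha<1$, such that $\int[L(x,x')+W(x)]\,dt$ has minimizers for all boundary data whenever $L$ is a superlinear $C^2$ lagrangian on $\mathbb R^n\times\mathbb R^n$ that agrees with its convex envelope at zero velocity. For $n\ge2$, no bounded continuous potential which is $C^{1,1}$ on some ball has this property. We also consider $F(x')+V(x)$, with $F$ lower semicontinuous and superlinear and $V$ generic in the little Hölder space of order $\beta$. The exact condition for existence for all boundary data is $F^{**}(0)=F(0)$ if $\beta<2$, and almost convexity of $F$ if $\beta\ge2$.

**Keywords:** calculus of variations, nonconvex integrals, almost convexity, generic existence.

**2020 Mathematics Subject Classification:** 49J05, 49J45.

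## 1 Introduction

Let $L:\mathbb R^n\times\mathbb R^n\to(-\infty,\infty]$ be a lagrangian, and let $V$ be a *potential*, by which we always mean a bounded continuous function on $\mathbb R^n$. We study

$$I(x):=\int_a^b\big[L(x(t),x'(t))+V(x(t))\big]\,dt$$

on

$$\mathcal X^n_{A,B}:=\{x\in W^{1,1}([a,b],\mathbb R^n):\ x(a)=A,\ x(b)=B\}.$$

Replacing $L(s,\cdot)$ by its bipolar $L^{**}(s,\cdot)$ gives the integral $I_c$. As in (Carlota and Chá), minimizers of $I$ are called *true* and minimizers of $I_c$ *relaxed*. We call $L+V$ *solvable* if a true minimizer exists for all $a<b$ and all $A,B$ (when $I\equiv\infty$, every curve is one). We call $L$ *0-convex* if $L^{**}(\cdot,0)=L(\cdot,0)$.

Building on (Cellina and Ornelas, 2003), the following was proved in (Carlota and Ornelas, 2007). Suppose that $L$ and $L^{**}$ are Borel and bounded below, that each $L(s,\cdot)$ is almost convex and lower semicontinuous (lsc), and that $L(\cdot,0)$ is lsc. Then a true minimizer exists whenever a relaxed one does. In (Carlota and Chá, Theorem 3.1) the condition on $L(\cdot,0)$ was exchanged for one on the relaxed minimizer.

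For superlinear lagrangians and $n=1$, almost convexity is just 0-convexity, the familiar hypothesis of the scalar theory (Fusco, Marcellini and Ornelas, 1998). For $n\ge2$ it is much stronger. We ask how far it can then be weakened towards 0-convexity, and find that the answer changes at $C^{1,1}$ regularity of the potential.

- Below $C^{1,1}$, almost convexity can be weakened all the way. One explicit potential, and also a generic one, makes every superlinear 0-convex $C^2$ lagrangian solvable (Proposition 2.3 and Theorem 3.1).
- From $C^{1,1}$ on, it cannot be weakened at all for lsc superlinear lagrangians $F(\xi)$. If $F$ is not almost convex, nonexistence occurs for a smooth potential and survives every $C^{1,1}$-small change of that potential (Theorem 3.2).

The closest earlier results are the following. In the scalar case, (Cellina and Mariconda, 1994) gives a dense set of continuous potentials that yield existence, and genericity is studied in (Monteiro Marques and Ornelas, 1995). In the vector case, (Cellina and Colombo, 1990) treats concave dependence on the state. The generic theorems of (Ioffe and Zaslavski, 2000) and (Zaslavski, 2005) let the integrand vary with time, and do not cover all boundary data at once. Our perturbation depends on the state alone and is chosen before the lagrangian and the boundary data.

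The existence proof is a second variation test in the spirit of (Kelley, 1964), carried out for a potential without second derivatives. Its main tool, Proposition 2.4, is an approximate version of the matrix condition for singular second variations in (Jacobson and Speyer, 1971). The nonexistence proof starts from the penalization idea in Bolza's example and in (Ball and Murat, 1984), and adds a velocity estimate that makes it stable.

## 2 Almost convex functions and corrugated potentials

**Definition 2.1.** (See (Carlota and Ornelas, 2007).) A function $F:\mathbb R^n\to(-\infty,\infty]$ is *almost convex* if, whenever $F^{**}(\xi)<F(\xi)$, there are $0\le\lambda\le1\le\Lambda<\infty$ and $\alpha\in[0,1]$ with

$$(1-\alpha)\lambda+\alpha\Lambda=1,\qquad F^{**}(\xi)=(1-\alpha)F(\lambda\xi)+\alpha F(\Lambda\xi).$$

**Definition 2.2.** A lagrangian is *superlinear* if for each $k\in\mathbb N$ there is $C_k$ with $L(s,\xi)\ge k|\xi|-C_k$ everywhere. It is *admissible* if it is of one of the following types.

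- **(S)** $L(s,\xi)=F(\xi)+g(s)$, where $F:\mathbb R^n\to(-\infty,\infty]$ is lsc and superlinear, and $g\in C^2(\mathbb R^n)$ is bounded below.
- **(R)** $L\in C^2(\mathbb R^n\times\mathbb R^n)$ is superlinear.

We use three standard facts.

**(K1)** If $F$ is lsc and superlinear and $F^{**}(\xi)<\infty$, there is a finite convex combination $\xi=\sum\alpha_i\xi_i$, with all $\alpha_i>0$, such that $F^{**}(\xi)=\sum\alpha_iF(\xi_i)$ (Ekeland and Temam, 1976, Chapter IX).

**(K2)** An autonomous lsc superlinear lagrangian that is convex in $\xi$ has minimizers for all boundary data (Tonelli's theorem). If it is also finite and continuous, all its minimizers are Lipschitz (Dal Maso and Frankowska, 2003).

**(K3)** A Borel subset of $[a,b]\times\mathbb R^d$ whose sections are nonempty for a.e. $t$ has a Lebesgue measurable selection (Castaing and Valadier, 1977, Chapter III).

**Proposition 2.1.** *Let $F$ be lsc and superlinear.*

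*(i) For $L(s,\xi)=F(\xi)$ and any potential, $\inf I=\inf I_c$. In particular, every true minimizer is a relaxed minimizer.*

*(ii) If $F$ is not almost convex, there is $\bar\xi$ with $F^{**}(\bar\xi)<\infty$ such that $\int F\,d\mu>F^{**}(\bar\xi)$ for every probability measure $\mu$ on $\mathbb R\bar\xi$ with barycentre $\bar\xi$.*

*Proof.* (i) By Jensen's inequality, piecewise affine interpolation does not increase $\int F^{**}(x')$. Replace each piece of slope $\xi$ by a fine polygon with the same endpoints that uses the slopes $\xi_i$ of (K1) in the proportions $\alpha_i$. This gives curves $y$, arbitrarily close to $x$ uniformly, with $\int F(y')\le\int F^{**}(x')$.

(ii) If $F^{**}(0)<F(0)$, take $\bar\xi=0$. Otherwise take a point $\bar\xi\neq0$ at which Definition 2.1 fails. Suppose that a probability measure $\mu$ on $\mathbb R$ has mean $1$ and satisfies $\int F(r\bar\xi)\,d\mu(r)\le F^{**}(\bar\xi)$.

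Since $F^{**}(\bar\xi)<F(\bar\xi)$, the measure $\mu$ charges both sides of $1$. Hence $r\mapsto F^{**}(r\bar\xi)$ is finite near $1$ and has a supporting affine function $\ell$ there. It follows that $F(r\bar\xi)=\ell(r)$ for $\mu$-a.e. $r$, and in particular at two points $\lambda<1<\Lambda$. If $\lambda<0$, convexity gives $F(0)=F^{**}(0)=\ell(0)$, so we may replace $\lambda$ by $0$. Thus Definition 2.1 holds at $\bar\xi$, a contradiction. □

**Proposition 2.2.** *Let $L$ be of type (R) and let $R>0$. There is $C$ with the following property. For $|s|,|\xi|\le R$ and any subgradient $p$ of $L^{**}(s,\cdot)$ at $\xi$, there is $\sigma\in\mathbb R^n$ such that $|\sigma|,|p|\le C$ and*

$$L^{**}(s+z,\xi+v)\le L^{**}(s,\xi)+\sigma\cdot z+p\cdot v+C(|z|^2+|v|^2)\qquad\text{for }|z|,|v|\le R.\tag{2.1}$$

*In particular, $L^{**}$ is locally Lipschitz.*

*Proof.* Since $L^{**}$ is bounded on bounded sets, $p$ is bounded in terms of $R$. At the points $\xi_i$ of (K1), the function $L(s,\cdot)$ touches its affine minorant $L^{**}(s,\xi)+p\cdot(\,\cdot-\xi)$. Hence $\nabla_\xi L(s,\xi_i)=p$, and by superlinearity the $\xi_i$ are bounded in terms of $R$. Now apply Taylor's formula to the right side of

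$$L^{**}(s+z,\xi+v)\le\sum\alpha_iL(s+z,\xi_i+v).\qquad\square$$

By (K2), relaxed minimizers therefore exist for every admissible lagrangian and every potential.

We now describe our potentials. Write

$$\Delta_zV(s):=V(s+z)+V(s-z)-2V(s),\qquad \mathcal N:=\Big\{\frac{e_i+e_j}{|e_i+e_j|}:1\le i\le j\le n\Big\}.$$

A quadratic form vanishing on $\mathcal N$ is zero, whereas a product of two nonzero linear forms is not. Hence

$$\xi\ne0,\ w\ne0\quad\Longrightarrow\quad(\nu\cdot\xi)(\nu\cdot w)\neq0\ \text{ for some }\nu\in\mathcal N.\tag{2.2}$$

**Definition 2.3.** A potential $V$ is *corrugated* if, for every $\nu\in\mathcal N$ and $\varepsilon>0$, there are $r\in(0,\varepsilon]$ and $c\ge r^2/\varepsilon$ such that $Z(s):=V(s)-c\cos(\nu\cdot s/r)$ satisfies

$$\Delta_zZ(s)\le\varepsilon c\,\big(1+|z|^2/r^2\big)\qquad\forall s,z\in\mathbb R^n.\tag{2.3}$$

It suffices to check this along a sequence $\varepsilon\to0$. Positive multiples of a corrugated potential are corrugated.

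Let $C_b^\infty$ be the space of smooth functions on $\mathbb R^n$ that are bounded together with each derivative. For $\beta=j+\alpha$, with $j\geq0$ an integer and $0\le\alpha<1$, the *little Hölder space* $X^\beta$ is the completion of $C_b^\infty$ in the uniform $C^{j,\alpha}$ norm (the $C^j$ norm if $\alpha=0$). We put $X^\infty:=C_b^\infty$, with its Fréchet topology.

**Proposition 2.3.** *Let $(\nu_k)$ run periodically through $\mathcal N$.*

*(i) The potential*

$$W(s):=\sum_{k=1}^\infty k!\,4^{-k^2}\cos\big(2^{k^2}\nu_k\cdot s\big)\tag{2.4}$$

*is corrugated and belongs to $X^\beta$ for every $\beta<2$.*

*(ii) Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(d)/d\to\infty$ as $d\to0$. There is a corrugated $W\in C^1$ with $|\nabla W(s)-\nabla W(s')|\le\omega(|s-s'|)$ for all $s\ne s'$.*

*(iii) For $\beta<2$, the corrugated potentials form a residual subset of $X^\beta$.*

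*Proof.* Suppose that $0<r_1\le1$ and $0<r_{k+1}\le r_k/(k+1)$. Put $c_k:=k!\,r_k^2$ and $W:=\sum c_k\cos(\nu_k\cdot s/r_k)$. We have

$$|\Delta_z\cos(\nu\cdot s/r)|\le\min\{4,|z|^2/r^2\},\qquad\sum_{j<k}j!\le2(k-1)!,\qquad\sum_{j>k}c_j\le c_k/k.$$

So the condition of Definition 2.3 holds for $\nu=\nu_k$ and $\varepsilon=4/k$, with $r=r_k$ and $c=c_k$. Thus $W$ is corrugated.

(i) Take $r_k=2^{-k^2}$. The $X^\beta$ norm of the $k$-th term is $O(k!\,r_k^{2-\beta})$, which is summable.

(ii) Take $r_k$ so small that, in addition, $\omega(d)\ge2^kk!\,d$ for $d\le2r_k$. Then $\sum k!\,r_k<\infty$, so $W\in C^1$. Over a distance $d$, the gradient of the $k$-th term varies by at most $k!\min\{d,2r_k\}\le2^{-k}\omega(d)$.

(iii) Fix $\nu$, $\varepsilon$, $\gamma\in(\beta,2)$ and $V_0\in C_b^\infty$. Choose $K\ge1$ with $\Delta_zV_0\le K|z|^2$. Put $c:=r^\gamma$ and $V_r:=V_0+c\cos(\nu\cdot s/r)$, so that $V_r\to V_0$ in $X^\beta$ as $r\to0$.

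For small $r$ we have $r\le\varepsilon$ and $\varepsilon c/r^2\ge K$. Then (2.3) holds for every $V$ with $\sup|V-V_r|<\varepsilon c/4$. So the potentials satisfying the condition for $(\nu,\varepsilon)$ contain an open dense set. Intersect these sets over $\nu\in\mathcal N$ and $\varepsilon=1,\frac12,\frac13,\dots$ □

The next proposition will control the term of the second variation that mixes position and velocity, although its coefficients are merely measurable. Here and in the proof of Theorem 3.1, $u$ is scalar, $v$ is $\mathbb R^n$-valued, and both are measurable.

**Proposition 2.4.** *Let $a<a'<b'<b$, $M>0$ and $0<3\rho\le\min\{a'-a,\,b-b'\}$. Let $w,q:[a,b]\to\mathbb R^n$ be bounded and measurable, with $|w|\le1$. Assume that*

$$\int_a^b\big[u\,q\cdot\phi+M(|\phi|^2+|v|^2)\big]dt\ge-M\rho^2\tag{2.5}$$

*whenever*

$$\phi'=uw+v,\qquad|u|\le1,\qquad|v|\le1,\qquad\phi(a)=\phi(b)=0.\tag{2.6}$$

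*Then there is a nondecreasing $m:[a',b']\to[0,C]$, with $C$ depending only on $n,a,a',b',b$, such that*

$$\Big|\int_{t_1}^{t_2}u\,q\cdot\phi\,dt\Big|\le M\rho\,(t_2-t_1)\big(m(t_2)-m(t_1)\big)\tag{2.7}$$

*whenever $a'\le t_1<t_2\le b'$, $t_2-t_1\le\rho$, $|u|\le1$, $\phi'=uw$ on $[t_1,t_2]$ and $\phi(t_1)=\phi(t_2)=0$.*

*Proof.* Dividing $q$ by $M$, we may assume $M=1$. All constants $C$ below depend only on $n,a,a',b',b$. We shall find a symmetric matrix function $S$, of bounded variation, with $q$ close to $Sw$.

**(a)** For $t\in[a',b']$ and $|z|\le3\rho$, let $U(t,z)$ be the infimum of

$$\int_a^t\big[u\,q\cdot\phi+|\phi|^2+|v|^2\big]d\tau$$

subject to $\phi'=uw+v$, $|u|,|v|\le1$, $\phi(a)=0$ and $\phi(t)=z$.

The choice $u=0$, $v=z/(t-a)$ gives $U\le C\rho^2$. Continuing any competitor on $[t,b]$ by $u=0$, $v=-z/(b-t)$ and using (2.5) gives $U\ge-C\rho^2$. The controls lie in a weakly compact subset of $L^2$, and their weak convergence implies uniform convergence of $\phi$. Hence $U(t,\cdot)$ is lsc, and so measurable.

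Put $G(t,z):=U(t,z)-9\rho^2(t-a)$. If $\phi'=uw$ and $|\phi|\le3\rho$ on $[t,t']\subset[a',b']$, with $|u|\le1$, concatenation gives

$$G(t',\phi(t'))-G(t,\phi(t))\le\int_t^{t'}u\,q\cdot\phi\,d\tau.\tag{2.8}$$

Taking $u=0$ shows that $G(\cdot,z)$ is nonincreasing. Therefore

$$\kappa(t):=\rho^{-n-2}\int_{|z|<3\rho}\big[G(a',z)-G(t,z)\big]dz$$

is nondecreasing, with values in $[0,C]$.

**(b)** Fix an even smooth probability density $\chi$ supported in the unit ball. Put $\chi_\rho(z):=\rho^{-n}\chi(z/\rho)$, and define $\bar G(t,\cdot):=G(t,\cdot)*\chi_\rho$ on $\{|z|<2\rho\}$. For $t<t'$,

$$0\le\bar G(t,z)-\bar G(t',z)\le C\rho^2\big(\kappa(t')-\kappa(t)\big).\tag{2.9}$$

Let $t\in(a',b')$ be a Lebesgue point of $w$ and $q$ at which $\kappa$ is differentiable. Take $|z|<2\rho$, $u\equiv\pm1$ and $\phi(\tau):=z+u\int_t^\tau w$. For $t'>t$ close to $t$, apply (2.8) to the translates $\phi-y$ and average against $\chi_\rho(y)$. Since $\chi_\rho$ has mean zero, (2.9) then gives

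$$\bar G(t,\phi(t'))-\bar G(t,z)\le\int_t^{t'}u\,q\cdot\phi\,d\tau+C\rho^2\big(\kappa(t')-\kappa(t)\big).$$

Divide by $t'-t$ and let $t'\downarrow t$. Using both signs of $u$, we obtain

$$\big|w(t)\cdot\nabla\bar G(t,z)-q(t)\cdot z\big|\le C\rho^2\kappa'(t)\qquad\text{for }|z|<2\rho.\tag{2.10}$$

**(c)** Define the symmetric matrix $S(t):=\int D^2\bar G(t,z)\chi_\rho(z)\,dz$. Integration by parts gives

$$S(t)=\int\bar G(t,z)\,D^2\chi_\rho(z)\,dz,$$

$$S(t)w(t)-q(t)=-\int\big[w(t)\cdot\nabla\bar G(t,z)-q(t)\cdot z\big]\nabla\chi_\rho(z)\,dz.$$

By (2.9) and (2.10),

$$|S(t')-S(t)|\le C\big(\kappa(t')-\kappa(t)\big)\ \text{ for }t<t',\qquad|Sw-q|\le C\rho\,\kappa'\ \text{ a.e.}$$

Let $\phi$ be as in (2.7). Then $|\phi|\le t_2-t_1\le\rho$, and $\int_{t_1}^{t_2}S(t_1)\phi'\cdot\phi\,dt=0$ because $S(t_1)$ is symmetric. Hence

$$\Big|\int_{t_1}^{t_2}u\,q\cdot\phi\,dt\Big|\le(t_2-t_1)\int_{t_1}^{t_2}|q-S(t_1)w|\,dt\le C\rho\,(t_2-t_1)\big(\kappa(t_2)-\kappa(t_1)\big).$$

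So we may take for $m$ a constant multiple of $\kappa$. □

## 3 Main results

We begin with existence.

**Theorem 3.1.** *Let $V$ be a corrugated potential and $L$ an admissible lagrangian. For any boundary data, every relaxed minimizer $x$ with $I_c(x)<\infty$ satisfies*

$$L^{**}(x(t),x'(t))=L(x(t),x'(t))\qquad\text{for a.e. }t\text{ with }x'(t)\neq0.\tag{3.1}$$

*Consequently, if $L$ is also 0-convex, then $L+V$ is solvable and every relaxed minimizer is a true minimizer.*

*Proof.* The last assertion follows from (3.1), since relaxed minimizers exist and $I_c\le I$. To prove (3.1), fix a Borel representative of $x'$ and suppose that

$$E:=\{t:\ x'(t)\ne0,\ L^{**}(x(t),x'(t))<L(x(t),x'(t))\}$$

has positive measure. Choose $a<a'<b'<b$ with $|E\cap(a',b')|>0$.

**(a)** We first derive a second order inequality. For $t\in E$, the combination given by (K1) for $L(x(t),\cdot)$ at $x'(t)$ involves two distinct points. Shifting a little weight between them, in either direction, produces a vector $w(t)$ with $0<|w(t)|\le1$ and

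$$L^{**}(x,x'+w)+L^{**}(x,x'-w)=2L^{**}(x,x').\tag{3.2}$$

By (K3) we may take $w$ measurable. We put $w:=0$ outside $E$.

Let $L$ be of type (R). Then $x$ is Lipschitz by (K2). By (3.2), a subgradient $p$ of $L^{**}(x,\cdot)$ at $x'$ is also a subgradient at $x'\pm w$. Apply Proposition 2.2 with

$$R:=\|x\|_\infty+\|x'\|_\infty+1+2(b-a).$$

By (K3) there are bounded measurable $p,\sigma_+,\sigma_-$ such that, for a.e. $t$, (2.1) holds at $(x,x'\pm w)$ with the vectors $\sigma_\pm$ and $p$. For $|u|\le1$, convexity gives

$$L^{**}(x+z,x'+uw+v)\le\tfrac{1+u}2L^{**}(x+z,x'+w+v)+\tfrac{1-u}2L^{**}(x+z,x'-w+v).$$

Add the same inequality for $(-z,-u,-v)$, and use (2.1) and (3.2). With $q:=\sigma_+-\sigma_-$ and a constant $K$, we get

$$\begin{aligned}&L^{**}(x+z,x'+uw+v)+L^{**}(x-z,x'-uw-v)-2L^{**}(x,x')\\&\qquad\le u\,q\cdot z+K(|z|^2+|v|^2)\end{aligned}\tag{3.3}$$

for $|u|,|v|\le1$ and $|z|\le2(b-a)$.

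If $L$ is of type (S), then (3.3) holds for $v=0$ with $q:=0$. Indeed, $F^{**}$ is affine on $[x'-w,x'+w]$ and $g\in C^2$.

Since $I_c(x+\phi)+I_c(x-\phi)\ge2I_c(x)$, it follows that

$$0\le\int_a^b\big[u\,q\cdot\phi+K(|\phi|^2+|v|^2)+\Delta_\phi V(x)\big]dt.\tag{3.4}$$

This holds for all variations (2.6) in type (R), and for those with $v=0$ in type (S).

**(b)** For $\nu\in\mathcal N$ and $k\in\mathbb N$, let $r_k,c_k$ be given by Definition 2.3 with $\varepsilon=k^{-2}$. We omit their dependence on $\nu$ from the notation. Put $\rho_k:=kr_k$. Then $\rho_k\le1/k$, $c_k\ge\rho_k^2$, and

$$\Delta_zV(s)\le c_k\Big[-2\cos\frac{\nu\cdot s}{r_k}\Big(1-\cos\frac{\nu\cdot z}{r_k}\Big)+\frac1{k^2}+\frac{|z|^2}{\rho_k^2}\Big].\tag{3.5}$$

In particular, $\Delta_zV\le c_k(5+|z|^2/\rho_k^2)$. In type (R), (3.4) therefore implies (2.5) with

$$\rho=\rho_k,\qquad M=K_1c_k/\rho_k^2,\qquad K_1:=K+1+5(b-a).$$

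For large $k$, Proposition 2.4 gives nondecreasing functions $m_k$, with values in a fixed interval $[0,C]$, that satisfy (2.7). In type (S), (2.7) holds with $m_k:=0$.

Extend $m_k$ to $\mathbb R$ by its endpoint values. For $T\in\mathbb N$,

$$\int_{\mathbb R}\frac{m_k(t+Tr_k)-m_k(t)}{r_k}\,dt\le CT.$$

By Fatou's lemma, a.e. $t$ satisfies

$$\liminf_{k\to\infty}\frac{m_k(t+Tr_k)-m_k(t)}{r_k}<\infty\qquad\forall\nu\in\mathcal N,\ \forall T\in\mathbb N.\tag{3.6}$$

**(c)** Next we locate short intervals on which $x$ crosses a crest of the cosine. Choose a Lebesgue point $t_0\in E\cap(a',b')$ of $w$ at which (3.6) holds and $x$ is differentiable with derivative $x'(t_0)$. By (2.2), fix $\nu\in\mathcal N$ with

$$\nu\cdot x'(t_0)\ne0,\qquad\nu\cdot w(t_0)\neq0.$$

Fix an integer $T\ge2\pi/|\nu\cdot x'(t_0)|$. Pass to a subsequence along which the quotient in (3.6) at $t_0$ is bounded and $\nu\cdot x(t_0)/r_k$ converges modulo $2\pi$, say to $\theta$. Then, uniformly for $\tau\in[0,T]$,

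$$\Gamma_k(\tau):=\cos\frac{\nu\cdot x(t_0+r_k\tau)}{r_k}\ \longrightarrow\ \Gamma(\tau):=\cos\big(\theta+\tau\,\nu\cdot x'(t_0)\big).$$

Choose a compact interval $J\subset[0,T]$, with $0<|J|\le1$, on which $\Gamma\ge1/2$.

**(d)** We now build the variations. Divide $J$ into $n+1$ equal intervals $J_i$. The $n+1$ vectors $\int_{J_i}w(t_0+r_k\tau)\,d\tau$ are linearly dependent. So there is a function $u_k$, constant on each $J_i$ and with $\max|u_k|=1$, such that

$$\psi_k(\tau):=\int_{\min J}^\tau u_k(\tau')\,w(t_0+r_k\tau')\,d\tau'$$

vanishes at both ends of $J$. Note that $|\psi_k|\le1$.

Along a further subsequence, $u_k$ converges to a step function $u_\infty$ with $\max|u_\infty|=1$. Since $t_0$ is a Lebesgue point of $w$,

$$\psi_k(\tau)\to\psi(\tau):=w(t_0)\int_{\min J}^\tau u_\infty\qquad\text{uniformly on }J.$$

The continuous function $\nu\cdot\psi$ is not identically zero, and $|\nu\cdot\psi|\le1$.

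On $t_0+r_kJ$ put

$$\phi_k(t):=r_k\psi_k\Big(\frac{t-t_0}{r_k}\Big),\qquad\tilde u_k(t):=u_k\Big(\frac{t-t_0}{r_k}\Big),$$

and let both vanish elsewhere. For large $k$, this is a variation of the form (2.6), with $v=0$ and support in $[a',b']$.

**(e)** Finally, we estimate the terms of (3.4). By (2.7) and the choice of subsequence,

$$\Big|\int_a^b\tilde u_k\,q\cdot\phi_k\,dt\Big|\le K_1\frac{c_k}{\rho_k}\,r_k\big(m_k(t_0+Tr_k)-m_k(t_0)\big)=O\Big(\frac{c_kr_k}{k}\Big).$$

Also $\int_a^b|\phi_k|^2\le r_k^3\le c_kr_k/k^2$. By (3.5),

$$\int_a^b\Delta_{\phi_k}V(x)\,dt\le c_kr_k\Big[-2\int_J\Gamma_k\,\big(1-\cos(\nu\cdot\psi_k)\big)d\tau+\frac2{k^2}\Big].$$

Dividing (3.4) by $c_kr_k$ and letting $k\to\infty$ gives

$$0\le-2\int_J\Gamma\,\big(1-\cos(\nu\cdot\psi)\big)d\tau<0.$$

This contradiction proves (3.1). □

We turn to nonexistence. Write $D_R:=\{s:|s|<R\}$.

**Theorem 3.2.** *Let $F$ be lsc, superlinear and not almost convex. Take $\bar\xi$ from Proposition 2.1, and let $P$ be the orthogonal projection with kernel $\mathbb R\bar\xi$. Then there are $R,\delta>0$ with the following property.*

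*Let $V\ge-\delta$ be a potential such that, on $D_R$, the function $h(s):=V(s)-|Ps|^2$ is convex, is of class $C^1$, and satisfies $|h|\le\delta$. Let*

$$|A|\le\delta,\qquad|B-\bar\xi|\le\delta,\qquad F^{**}(B-A)\le F^{**}(\bar\xi)+\delta.\tag{3.7}$$

*Then $\int_0^1[F(x')+V(x)]\,dt$ has no minimizer on $\mathcal X^n_{A,B}$.*

Condition (3.7) holds at $(A,B)=(0,\bar\xi)$, and on a neighbourhood of this pair if $F$ is finite.

*Proof.* Choose $C_1$ with $F(\xi)\ge|\xi|-C_1$, and put $R:=F^{**}(\bar\xi)+C_1+6$, so that $R\ge|\bar\xi|+6$. Let $\delta\le1$, and suppose that $x$ is a true minimizer for some $V,A,B$ as in the statement.

**(a)** By Proposition 2.1, $x$ is a relaxed minimizer and $I(x)=\min I_c$. On the segment from $A$ to $B$ we have $V\le\delta^2+\delta\le2\delta$. Comparison with the affine curve gives

$$\int_0^1F(x')\,dt\le F^{**}(\bar\xi)+4\delta.\tag{3.8}$$

It follows that $x([0,1])\subset D_R$.

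**(b)** Put $p(t):=\int_0^t\nabla V(x)$. Fix $\eta\in(0,1)$ and a measurable set $E\subset[0,1-\eta]$ of diameter less than $\eta$. Define $\tilde x\in\mathcal X^n_{A,B}$ by exchanging the velocities $x'(t)$ and $x'(t+\eta)$ for each $t\in E$.

This exchange preserves $\int F^{**}(x')$. By convexity, that integral does not increase when $x$ is replaced by $x+\tau(\tilde x-x)$ with $0<\tau<1$. So the integral of the potential cannot decrease. Letting $\tau\to0$ and integrating by parts, we get

$$0\le\int_0^1\nabla V(x)\cdot(\tilde x-x)\,dt=\int_E\big(p(t+\eta)-p(t)\big)\cdot\big(x'(t+\eta)-x'(t)\big)\,dt.$$

As $E$ is arbitrary, the last integrand is nonnegative a.e. on $[0,1-\eta]$.

**(c)** Consider the absolutely continuous function

$$\Phi_\eta(t):=\big(p(t+\eta)-p(t)\big)\cdot\big(x(t+\eta)-x(t)\big).$$

By (b) and the convexity of $h$,

$$\Phi_\eta'(t)\ge2\,\big|P\big(x(t+\eta)-x(t)\big)\big|^2\qquad\text{a.e.}$$

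Wherever $x$ is differentiable, $\eta^{-2}\Phi_\eta(t)\to(V\circ x)'(t)$ as $\eta\to0$. So Fatou's lemma gives, for a.e. $t\in(0,\frac12)$,

$$2\int_t^{1-t}|Px'|^2\le(V\circ x)'(1-t)-(V\circ x)'(t).$$

Integrating in $t$, we obtain

$$2\int_0^1\min\{t,1-t\}\,|Px'(t)|^2dt\le V(A)+V(B)-2V\big(x(\tfrac12)\big)\le6\delta.\tag{3.9}$$

**(d)** If the theorem failed, there would be such minimizers $x_j$ for a sequence $\delta_j\to0$. Let $\mu_j$ be the image of Lebesgue measure on $[0,1]$ under $x_j'$. By (3.8) and superlinearity, the $x_j'$ are uniformly integrable. Hence a subsequence of $(\mu_j)$ converges weakly to a probability measure $\mu$ with barycentre $\bar\xi$.

By (3.9), $Px_j'\to0$ in measure, so $\mu$ is carried by $\mathbb R\bar\xi$. Since $F$ is lsc and bounded below, (3.8) gives $\int F\,d\mu\le F^{**}(\bar\xi)$. This contradicts the choice of $\bar\xi$. □

Together, the two theorems give the exact condition for generic existence in each space $X^\beta$.

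**Corollary 3.3.** *Let $F$ range over the lsc superlinear functions $\mathbb R^n\to(-\infty,\infty]$.*

*(i) If $0\le\beta<2$, there is a residual set $\mathcal G\subset X^\beta$, independent of $F$, such that for every $V\in\mathcal G$,*

$$F+V\text{ is solvable}\iff F^{**}(0)=F(0).$$

*(ii) Let $2\le\beta\le\infty$. If $F$ is almost convex, then $F+V$ is solvable for every $V\in X^\beta$. Otherwise there are boundary data for which no true minimizer exists, for all $V$ in a nonempty open subset of $X^\beta$.*

*Proof.* (i) A generic $V\in X^\beta$ has exactly one global minimum point. We recall the argument of (Deville, Godefroy and Zizler, 1993). For $k\in\mathbb N$, consider the set of $V$ satisfying

$$V(s_0)<\inf\{V(s):|s-s_0|\ge1/k\}\quad\text{for some }s_0.$$

This set is open. It is also dense: fix a small smooth bump supported in $D_{1/k}$, and subtract its translate to a point where $V$ is close enough to its infimum. A potential lying in all these sets has exactly one global minimum point.

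Let $\mathcal G$ consist of the corrugated potentials in $X^\beta$ with this property. It is residual by Proposition 2.3, and Theorem 3.1 gives sufficiency.

Suppose now that $F^{**}(0)<F(0)$, and let $A=B$ be the minimum point of $V$. By Jensen's inequality, the constant curve is the only relaxed minimizer, and $I>I_c$ on it. By Proposition 2.1, there is no true minimizer.

(ii) The first assertion follows from (K2) and the theorem of (Carlota and Ornelas, 2007) quoted in the Introduction. For the second, take $P,R,\delta$ from Theorem 3.2 and put $\eta:=\delta/(2R^2)$. Choose a nonnegative $V_0\in C_b^\infty$ equal to $|Ps|^2+\eta|s|^2$ on $D_R$. Theorem 3.2 applies to every $V$ close enough to $V_0$ in the $C^2$ norm, or even in the $C^{1,1}$ norm. □

The threshold can be located more finely than by Hölder exponents.

**Corollary 3.4.** *(i) For every $\omega$ as in Proposition 2.3, there is a $C^1$ potential $W$ whose gradient has modulus of continuity at most $\omega$, such that $L+\varepsilon W$ is solvable for every $\varepsilon>0$ and every admissible 0-convex $L$.*

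*(ii) Let the potential $W$ be of class $C^{1,1}$ on some ball, and let $F$ be lsc, superlinear and not almost convex. Then there is $g\in C_b^\infty$ such that $F+g+W$ is not solvable.*

*Proof.* Part (i) follows from Proposition 2.3 and Theorem 3.1.

For (ii), let $s_0$ be the centre of the ball, and put $W_\lambda(s):=W(s_0+\lambda s)-W(s_0)$. The substitution $x(t)=s_0+\lambda y(t/\lambda)$ preserves velocities. So it suffices to prove the claim with $W_\lambda$ in place of $W$, for one $\lambda>0$.

Take $P,R,\delta,\eta$ as in the previous proof. For small $\lambda$, on $D_{R+1}$ we have $|W_\lambda|\le\delta/2$, and $W_\lambda+\eta|s|^2$ is convex and $C^1$ there. Choose a smooth $g\ge0$ equal to $|Ps|^2+\eta|s|^2$ on $D_R$ and to $2\sup|W|$ outside $D_{R+1}$. Theorem 3.2 applies to $V:=g+W_\lambda$. □

**Remark 3.1.** For $n\ge2$, the two conditions in Corollary 3.3 already differ for polynomials. Let

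$$F(\xi):=(\xi_1-1)^2(\xi_1-3)^2+\xi_2^2+\dots+\xi_n^2.$$

Its bipolar is obtained by replacing the first term by $0$ for $1\le\xi_1\le3$, so $F$ is 0-convex. At $\bar\xi=(2,1,0,\dots,0)$ we have $F^{**}(\bar\xi)=1<2=F(\bar\xi)$, and $F^{**}$ is strictly convex on $\mathbb R\bar\xi$. Hence $F$ is not almost convex.

Thus $F+g$ fails to be solvable for a nonempty $C^2$-open set of $g\in C_b^\infty$. Yet each of these problems becomes solvable on adding any positive multiple of the series (2.4). Moreover, $F+g$ is a 0-convex lagrangian of type (R). So, by Corollary 3.4, no potential that is $C^{1,1}$ on some ball makes all such lagrangians solvable.

## Conclusion

For lsc superlinear $F$, almost convexity is necessary for $F+V$ to be solvable even for a dense set of smooth potentials. For corrugated potentials, which are generic in $X^\beta$ for $\beta<2$ and can have any prescribed modulus weaker than $C^{1,1}$, the scalar condition of 0-convexity suffices in every dimension.

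The existence theorem covers all superlinear 0-convex $C^2$ lagrangians and, in the sum case, constraints on the velocity. Unlike the theorem of Carlota and Chá, it does not cover state constraints or merely Borel dependence on the state. The necessity statements are proved for integrals of sum type only.
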